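# Exact Inference with Recurrences for Piecewise-Linear Poisson Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generating functions give exact inference in some models with unbounded latent counts, but existing methods exclude interactions as simple as the minimum of two latent variables. We study networks of arbitrary acyclic structure built from Poisson, binomial, beta-binomial, hypergeometric and negative binomial variables and piecewise-linear functions. Every such network with rational parameters can be compiled so that each likelihood is a rational combination of finitely many constants. The coefficients take $\tilde O(Y)$ bit operations to compute, where $Y$ is the total observed count. With free parameters, one compilation serves all values outside a hypersurface, at a cost of $O(Y)$ arithmetic operations. If the parameters are rational and there are no negative binomial variables, posterior probabilities and moments can be compared exactly, ties included, in $\tilde O(Y)$ time. For these networks, equivalence and conditional independence are also decidable. All time bounds are for a fixed network and exclude compilation.

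## 1 Introduction

Exact inference with latent counts requires a finite description of infinite sums. Winner and Sheldon [1] found one for Poisson hidden Markov models (HMMs): each forward message has a generating function equal to a polynomial times an exponential. For rational parameters, every likelihood is then a rational multiple of one constant. The multiplier costs $O(KY^2)$ arithmetic operations for $K$ time steps and total count $Y$.

This representation supports thinning and addition, but it provides no general rule for multiplying factors. Winner and Sheldon asked for a broader one, covering more complex graphs and distributions such as the negative binomial. Later work enlarged the class [2, 3, 4]. It still does not allow two unbounded latent counts to be compared, as happens whenever a population competes for a random supply.

A small example shows what can replace a closed form. Let a population $n$ and a harvest quota $h$ be independent $\mathrm{Poisson}(1)$ variables. Each of the $\max(n-h,0)$ survivors is detected with probability $1/2$. The likelihood of $y$ detections is an infinite sum of Bessel values, yet for $y\ge3$,

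$$2(y+1)\,p(y+1)=p(y-2)-(2y-4)\,p(y-1)-(4y+3)\,p(y).$$

(Use $kp_k=p_{k-1}-p_{k+1}$ for $p_k=\Pr(n-h=k)$. Then $W(t)=\sum_{k\ge1}p_k(\frac{1+t}2)^k$ makes $2(1+t)^2W'-(t^2+2t-3)W$ a quadratic polynomial.) Every likelihood is therefore a rational combination of $p(0),\dots,p(3)$.

Two obstacles stand between this example and a general method. With several observations, the leading coefficient of a recurrence can vanish on infinitely many data sets. Also, the constants may satisfy hidden relations, so a formula need not reveal whether two probabilities are equal. We address both for the networks defined in Section 2.

- **Reduction.** For a fixed network with rational parameters, every likelihood reduces to finitely many constants in $\tilde O(Y)$ bit operations, with no exceptional data. The exponent of $Y$ does not depend on the graph. A version with free parameters holds outside a hypersurface (Theorems 1 and 2).
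- **Exact comparison.** With rational parameters and no negative binomial nodes, the representation can be made unique. Comparisons between posterior quantities then take $\tilde O(Y)$ time for a fixed network (Theorem 3).
- **Decidability.** Under the same two conditions, equivalence and conditional independence are decidable (Theorem 4).

We prove that compilation terminates, but we do not bound its cost. The hidden constants also depend on the network. For long Poisson HMMs, the algorithm of [1] remains preferable.

**Related work.** The closure properties we use belong to the holonomic method of Bernstein and Zeilberger [5]. The closest inference results are the recurrences of Sontag and Zeilberger [6] for Poisson variables conditioned on nonnegative linear equations, and the holonomic gradient method for contingency tables [7]. Both treat particular finite sums. Reduction to finitely many constants has an analogue for Feynman integrals [8].

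Sabbah [9] showed that poles of holonomic difference systems lie on hyperplanes. Lemma 2 is an effective form of this phenomenon, with parameters. Our proof adapts the $b$-function argument [10, §5.1] and a compactness argument of Bieri and Strebel [11].

Transcendence theory has previously given decision procedures for continuous-time Markov chains [12]. The results we need are due to Fischler and Rivoal [13, 14], building on Siegel, Shidlovskii, André, Beukers and Adamczewski–Rivoal.

## 2 Count Networks

A *count network* is a finite sequence $x=(x_1,\dots,x_K)$ of nonnegative integer random variables. Given its predecessors, each variable follows one of the rules below. Here $u,v,w$ are earlier variables, $a,a'$ are positive rationals, and $(a)_k=a(a+1)\cdots(a+k-1)$.

| Node | Probability of the value $k$ |
|---|---|
| Poisson | $e^{-\lambda}\lambda^k/k!$ |
| Thinning | $\binom uk\rho^k(1-\rho)^{u-k}$ |
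| Beta-binomial | $\binom uk (a+v)_k\,(a'+w)_{u-k}\,/\,(a+a'+v+w)_u$ |
| Hypergeometric | $\binom vk\binom w{u-k}/\binom{v+w}u$ (the value is $0$ if $u>v+w$) |
| Negative binomial | $(a+u)_k\,\rho^k(1-\rho)^{a+u}/k!$ |
| Piecewise linear | $\mathbb I\{k=\max(\phi,0)\}$ |

The expression $\phi$ is built from earlier variables and integers by addition, subtraction, floor division by positive constants, and branching on comparisons.

There may be free real parameters $\theta=(\theta_1,\dots,\theta_m)$, which nodes can share. Each $\rho$ is a rational or a free parameter in $(0,1)$. Each $\lambda$ is a positive rational, or such a rational times a free parameter in $(0,\infty)$. A *Poisson network* is a count network with no free parameters and no negative binomial nodes.

Poisson networks include the models of [1] with rational parameters. They also express bounded offspring distributions, movement between sites, random capacities, and shared beta priors on detection. Negative binomial nodes add overdispersed arrivals and geometric offspring.

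**Queries.** A *query* specifies a subvector $x_O$ of length $d\ge0$ and a polynomial $g\in\mathbb Q[x]$. Its value is

$$L(y;\theta)=\mathbb E_\theta\big[g(x)\,\mathbb I\{x_O=y\}\big],\qquad y\in\mathbb Z^d.$$

The case $g=1$ is the likelihood. An *event* is a Boolean combination of piecewise-linear comparisons, so its indicator can be added as a node. Posterior probabilities of events, posterior marginals and posterior moments are thus ratios of queries. We put $Y=2+\sum_i|y_i|$, and $\tilde O$ hides logarithmic factors.

**Existing approaches.** Truncation approximates a query, but approximation cannot certify an equality. The algorithms of [2, 3] treat single-type branching HMMs. The method of Zaiser, Murawski and Ong [4] treats general program structures, in time polynomial in $Y$ with a degree that grows with the number of variables. Chen et al. [15] decide equivalence for loop-free programs with rational generating functions. The languages of [4, 15] compare variables only with constants. On the other hand, [2, 3, 4] allow Poisson offspring, which we exclude (see Section 4).

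## 3 Variable Elimination with Recurrences

We represent a factor by the linear equations that it satisfies. Factors are real functions $f(y;\theta)$ of $y\in\mathbb Z^d$ that are smooth in $\theta$. Probabilities are extended by zero to negative arguments.

**Operators.** Let $(S^\alpha f)(y)=f(y+\alpha)$ for $\alpha\in\mathbb Z^d$, let $S_i=S^{e_i}$, and let $\partial_i=\partial/\partial\theta_i$. Write $\mathcal A=\mathcal A_{d,m}$ for the algebra of finite sums

$$\sum_{\alpha,\nu}P_{\alpha\nu}(y,\theta)\,S^\alpha\partial^\nu,\qquad P_{\alpha\nu}\in\mathbb Q[y,\theta].$$

Let $F_n$ be the span of the terms of total degree at most $n$, where $y_i,\theta_i,S_i^{\pm1},\partial_i$ each have degree one. A left ideal $I$, or the module $\mathcal A/I$, is *holonomic* if

$$\dim_{\mathbb Q}F_n/(F_n\cap I)=O(n^{d+m}).$$

A *certificate* for $f$ is a procedure that enumerates a holonomic left ideal annihilating $f$.

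On the generating function $\sum_yf(y)s^y$, the operator $y_i$ acts as $s_i\,\partial/\partial s_i$ and $S_i$ acts as $s_i^{-1}$. So $\mathcal A$ is the ring of differential operators on a torus times an affine space, and the following standard facts apply ([16, Chapter 3] and [17, Chapters 8, 9, 15]).

- **(F1)** Submodules of holonomic modules are holonomic. If $M$ is holonomic and $z$ is $y_d$, $S_d-1$ or $\theta_i-\theta_j$ with $i\ne j$, then $M/zM$ is holonomic over the algebra $\mathcal A'$ of the remaining variables. In the last case, the merged parameter has derivative $\partial_i+\partial_j$.
- **(F2)** Every endomorphism of a holonomic module satisfies a nonzero polynomial equation over $\mathbb Q$.
- **(F3)** (Bernstein's inequality.) Let $\mathbb K$ be a field of characteristic zero. If $v\neq0$ lies in a module over $\mathbb K\otimes\mathcal A_{d,0}$, then the $\mathbb K$-span of $F_nv$ has dimension $\Omega(n^d)$.

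### 3.1 Operations on Certified Factors

Certificates support all the operations of variable elimination. Proofs for this subsection are in Appendix A.

**Proposition 1** (Multiplication and evidence). *From certificates for $f$ and $f'$, one can construct certificates for $f+f'$, for $ff'$, for $Pf$ with $P\in\mathcal A$, and for $f(Tu;\theta)$ with $T$ any integer affine map.*

Say that $f$ *decays rapidly* if $\sum_y|Pf(y;\theta)|$ converges locally uniformly in $\theta$ for every $P\in\mathcal A$.

**Proposition 2** (Marginalization). *If $f$ is certified and decays rapidly, the same holds for $\sum_{y_d}f$.*

**Proposition 3** (Queries). *A certificate can be constructed for every query on a count network.*

### 3.2 The Reduction Algorithm

A certificate does not immediately give an evaluation algorithm. For example, $\mathbb I\{y_1=y_2\}/y_1!$ is annihilated by $y_1-y_2$, and all its information lies where that equation degenerates. We show that degeneracy can always be confined to finitely many integer hyperplanes. On those hyperplanes we can recurse.

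Fix $(\chi,\tau)\in\mathbb R^d\times\mathbb R_{\ge0}$, and give the term $P(y,\theta)S^\alpha\partial^\nu$ the *weight* $\chi\cdot\alpha+\tau|\nu|$. We will need irrational weights as well as rational ones.

**Lemma 1.** *Let $I$ be holonomic.*

*(i) If $\tau=0$ and $\chi\ne0$, then $I$ contains an operator $b(\omega\cdot y)+(\text{terms of negative weight})$, with $0\ne b\in\mathbb Q[t]$ and $0\ne\omega\in\mathbb Z^d$.*

*(ii) If $\tau>0$, then for each $i\le m$, $I$ contains an operator $\Delta_i(\theta)\partial_i^{k_i}+(\text{terms of lower weight})$, with $0\ne\Delta_i\in\mathbb Q[\theta]$.*

*Proof.* The *initial form* of a nonzero operator is the sum of its terms of greatest weight. In case (i), regard it as an element of $\bar{\mathcal A}=\mathcal A$. In case (ii), replace each $\partial_i$ by a central variable $\xi_i$, and regard it as an element of $\bar{\mathcal A}=\mathcal A_{d,0}[\theta,\xi]$.

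Taking initial forms commutes with left multiplication by each generator. Hence the initial forms of $I$ span a homogeneous left ideal $J$ of $\bar{\mathcal A}$. Every nonzero homogeneous element of $J$ is the initial form of an element of $I$. The initial forms of $F_n\cap I$ span a space of dimension $\dim(F_n\cap I)$, so $\bar{\mathcal A}/J$ also has growth $O(n^{d+m})$.

(i) The lattice $\{\alpha\in\mathbb Z^d:\chi\cdot\alpha=0\}$ has rank less than $d$. Choose a nonzero integer vector $\omega$ orthogonal to it. All shifts $\alpha$ in a homogeneous operator $Q$ have the same value $c=\omega\cdot\alpha$, and therefore

$$Q\,(\omega\cdot y)=(\omega\cdot y+c)\,Q.$$

So right multiplication by $\omega\cdot y$ preserves $J$ and defines an endomorphism of the holonomic module $\mathcal A/J$. By (F2), some nonzero $b(\omega\cdot y)$ lies in $J$. It is homogeneous of weight zero, so it is the required initial form.

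(ii) Suppose $J\cap\mathbb Q[\theta,\xi_i]=0$. Then the class of $1$ stays nonzero when we localize $\bar{\mathcal A}/J$ to the field $\mathbb K=\mathbb Q(\theta,\xi_i)$. By (F3), there are $\Omega(n^d)$ terms in $y$ and $S$ of degree at most $n$ whose classes are independent over $\mathbb K$.

Multiply these by the monomials in $\theta,\xi_i$ of degree at most $n$. This gives $\Omega(n^{d+m+1})$ classes of degree at most $2n$ that are independent over $\mathbb Q$, contradicting the growth bound. So $J$ contains a nonzero polynomial in $\theta,\xi_i$. Since $\tau>0$, any nonzero homogeneous component of it has the form $\Delta_i(\theta)\xi_i^{k_i}$. $\square$

Call $D\in\mathbb Q[y]$ *planar* if it is a product of nonzero polynomials $b(\omega\cdot y)$ with $0\ne\omega\in\mathbb Z^d$. Products and integer shifts of planar polynomials are planar. Their integer zeros lie on finitely many hyperplanes $\omega\cdot y=c$ with $c\in\mathbb Z$.

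**Lemma 2.** *Given a certified $f$ with $d\ge1$, one can compute a finite set $\mathcal B\ni1$ of monomials $S^\beta\partial^\mu$, a planar $D$ in factored form, a nonzero $\Delta\in\mathbb Q[\theta]$, and polynomial matrices $M_+,M_-$, such that $V=(Xf)_{X\in\mathcal B}$ satisfies, for all $y$ and $\theta$,*

$$D(y)\Delta(\theta)\,V(y;\theta)=M_\pm(y,\theta)\,V(y\pm e_1;\theta).\tag{1}$$

*Proof.* Let $I$ be the certified ideal. Define the *position* of $S^\beta\partial^\mu$ to be $\pi=(\beta,|\mu|)$, and let $\|\pi\|$ be its Euclidean norm.

Apply Lemma 1 to every unit vector $u=(\chi,\tau)$ with $\tau\ge0$. If $m=0$, use only $\tau=0$. In each resulting operator, a *step* is the position of a non-leading monomial minus the position of the leading one. There are finitely many steps $\sigma$ for each $u$, and all satisfy $u\cdot\sigma<0$.

These inequalities persist near $u$. By compactness, the unit vectors are covered by finitely many neighborhoods, each with its own operators, with a common $\varepsilon>0$ and $R$ such that:

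- throughout a neighborhood, each of its steps satisfies $u\cdot\sigma\le-\varepsilon$ and $\|\sigma\|\le R$;
- throughout a neighborhood that uses case (ii), $\tau\ge\varepsilon$.

Take a monomial $X=S^\beta\partial^\mu$ with $\|\pi\|$ large, and a neighborhood containing $\pi/\|\pi\|$. In case (i), multiply its operator on the left by $X$. In case (ii), we have $|\mu|\ge\varepsilon\|\pi\|$, so $\mu_i\ge k_i$ for some $i$. Multiply the $i$th operator on the left by $S^\beta\partial^{\mu-k_ie_i}$.

The result lies in $I$ and contains the term $b(\omega\cdot(y+\beta))X$ or $\Delta_i(\theta)X$. By the Leibniz rule, every other position comes either from $\pi$ by strictly lowering the last coordinate, or from some $\pi+\sigma$ by weakly lowering it. The last coordinate stays nonnegative. For $\|\pi\|>R^2/(2\varepsilon)$,

$$\|\pi+\sigma\|^2\le\|\pi\|^2-2\varepsilon\|\pi\|+R^2<\|\pi\|^2.$$

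So every other monomial has smaller norm.

Fix a radius beyond which this argument applies, and let $\mathcal B$ be the monomials within it. Induct on the integer $\|\pi\|^2$. Every monomial, after multiplication by a planar polynomial and a nonzero polynomial in $\theta$, is congruent modulo $I$ to a $\mathbb Q[y,\theta]$-combination of $\mathcal B$.

Apply this to $S_1^{\mp1}X$ for $X\in\mathcal B$, multiply on the left by $S_1^{\pm1}$, and take a common multiplier. This gives (1), with the operator in each row belonging to $I$.

To compute such a system, enumerate all candidates $(\mathcal B,D,\Delta,M_\pm)$ alongside $I$. Stop when all rows of some candidate have appeared in $I$. The existence argument guarantees termination. $\square$

Define the *walls* of $f$ to be the hyperplane $y_1=0$ and the hyperplanes above that contain the integer zeros of $D$. Discard any wall without integer points. The integer points of a wall $H$ are the image of a computable injective affine map $T_H:\mathbb Z^{d-1}\to\mathbb Z^d$. By Proposition 1, the functions

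$$f_{H,X}(u;\theta)=(Xf)(T_Hu;\theta),\qquad X\in\mathcal B,$$

are certified. To *compile* $f$, compute (1) and then compile every $f_{H,X}$. The recursion stops at $d=0$ with finitely many functions of $\theta$ alone, which we call *base functions*.

**Algorithm 1** REDUCE$(f,y)$

**Output:** $f(y;\theta)$ as a linear combination of base functions.

1. If $d=0$, return the base function $f$.
2. Set $z\leftarrow y$, and let $A$ be the identity matrix indexed by $\mathcal B$.
3. While $z$ lies on no wall, set $\sigma\leftarrow-\operatorname{sign}(z_1)$, then $A\leftarrow A\,M_\sigma(z,\theta)/(D(z)\Delta(\theta))$, then $z\leftarrow z+\sigma e_1$.
4. Choose a wall $H\ni z$ and solve $T_Hu=z$.
5. Return $\sum_{X\in\mathcal B}A_{1,X}\cdot\text{REDUCE}(f_{H,X},u)$.

**Theorem 1.** *Given a query $L$ on a count network, one can compute a nonzero $\Delta^*\in\mathbb Q[\theta]$ and a finite list of base functions $\kappa_j(\theta)=\partial^{\mu_j}L(y^{(j)};\theta)$ with the following property. For every $y$, and every $\theta$ with $\Delta^*(\theta)\ne0$, REDUCE uses $O(Y)$ arithmetic operations to produce coefficients satisfying*

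$$L(y;\theta)=\sum_{j=1}^r q_j(y,\theta)\,\kappa_j(\theta).$$

*The implied constant depends only on the network and the query.*

*Proof.* Compile $L$ using Proposition 3. Let $\Delta^*$ be the product of all polynomials $\Delta$ that occur. The base functions have the stated form by construction.

Off the walls, $D(z)\neq0$. So (1) maintains the invariant $V(y;\theta)=A\,V(z;\theta)$, and correctness follows by induction on $d$.

The loop ends within $|y_1|$ steps because $y_1=0$ is a wall. Each step evaluates and multiplies matrices of fixed size and degree. There are $|\mathcal B|$ recursive calls, each with $\|u\|=O(Y)$, and the recursion has depth $d$. The total cost is $O(Y)$. $\square$

The same proof applies to $\partial_iL$, and so gives gradients. Any rational parameter value on the hypersurface $\Delta^*=0$ can be compiled separately, as a network with $m=0$.

**Implementation and Complexity.** Theorem 1 ignores the size of the numbers and the cost of evaluating the base functions. For rational parameters we can account for both. The proof is in Appendix B.

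**Theorem 2.** *Fix a query on a count network with no free parameters. For every $y$, the coefficients $q_j(y)$ are rationals with $O(Y\log Y)$ bits, and they can be computed in $\tilde O(Y)$ bit operations. The value $L(y)$ can be computed to absolute error $2^{-\ell}$ in $\tilde O(Y+\ell)$ bit operations.*

### 3.3 Exact Comparison by E-Functions

To test equality, we need every linear relation among the constants $\kappa_j$. This includes any accidental relation that holds only at the given parameter values. For Poisson networks, all of them can be found.

For our purposes, an *E-function* is a series $\sum_nc_nz^n/n!$ with $c_n\in\mathbb Q$ that satisfies a nonzero linear differential equation over $\mathbb Q[z]$. In addition, $|c_n|$ and the least common denominator of $c_0,\dots,c_n$ must be at most $C^{n+1}$ for some $C$. It is *given* by such an equation and enough coefficients to determine it. We use two published theorems.

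- **(E1)** [13] There is an algorithm that, given E-functions $G_1,\dots,G_r$, computes generators of the ideal of all polynomial relations over $\overline{\mathbb Q}$ among $G_1(1),\dots,G_r(1)$.
- **(E2)** [14] For fixed E-functions $G_1,\dots,G_r$, there are $c,C>0$ such that every nonzero $\sum_ja_jG_j(1)$, with integers $|a_j|\le H$, has absolute value at least $cH^{-C}$.

The statement in [14] concerns a solution vector of a first-order system. Adjoining derivatives gives the form above.

The link to inference is the following proposition, proved in Appendix C. The variable $z$ scales all Poisson rates at once.

**Proposition 4.** *For every query on a Poisson network and every $y$, one can compute an E-function $G$ with $G(1)=L(y)$.*

**Theorem 3.** *Given queries $L_1,\dots,L_k$ on Poisson networks and a degree bound $s\ge1$, compilation can be carried out so that:*

*(i) The constants $\kappa_j$ are shared by all the queries and are linearly independent over $\mathbb Q$. The rational coefficients of each $L_i(y)$ are therefore unique, and they take $\tilde O(Y)$ bit operations to compute.*

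*(ii) Given data $y^1,\dots,y^k$ of total size $Y$ and a polynomial $\Phi$ of degree at most $s$ with $\ell$-bit integer coefficients, one can decide whether*

$$\Phi\big(L_1(y^1),\dots,L_k(y^k)\big)$$

*is negative, zero or positive in $\tilde O(Y+\ell)$ bit operations.*

*The implied constants depend on the networks, the queries and $s$.*

*Proof.* Pool the base constants of the $k$ queries. By Proposition 4 and (E1), we can compute their ideal of relations. Its generators lie over a number field. Gröbner normal forms and linear algebra over $\mathbb Q$ then give all rational linear relations among any finite list of monomials in the constants.

Choose a basis among the constants, and express the others in it. Together with Theorem 2, this proves (i).

Similarly, choose a basis $\eta_1,\dots,\eta_t$ among the monomials of degree at most $s$. Each $\eta_j$ is the value at $1$ of an E-function, since E-functions are closed under products.

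Substitute the output of REDUCE into $\Phi$ and clear a positive denominator. In time $\tilde O(Y+\ell)$ this gives $\sum_ja_j\eta_j$, where the $a_j$ are integers with $O(Y\log Y+\ell)$ bits. The sum is zero exactly when every $a_j$ is zero.

Otherwise, evaluate it with error bounds using Theorem 2, doubling the precision until the sign is certain. By (E2), a precision of $O(Y\log Y+\ell)$ bits suffices. The algorithm does not need to know the constants in (E2). $\square$

After denominators are cleared, part (ii) compares posterior probabilities, means, variances and Bayes factors with each other or with rational thresholds.

### 3.4 Deciding Equivalence and Independence

Equality of distributions involves infinitely many probabilities. Independent copies of a network reduce it to a single comparison.

**Theorem 4.** *The following problems are decidable for Poisson networks, with the networks as part of the input:*

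*(i) whether subvectors of two networks have the same distribution, each conditioned on an event of positive probability;*

*(ii) whether subvectors $U$ and $V$ of a network are conditionally independent given a subvector $W$.*

*Proof.* (i) Put $p(y)=\Pr(x_O=y,\mathcal E)$ and $Z=\Pr(\mathcal E)$. Define $p'$ and $Z'$ likewise. The conditional distributions agree exactly when

$$\sum_y\big(Z'p(y)-Zp'(y)\big)^2=0.$$

Each of $\sum p^2$, $\sum pp'$ and $\sum p'^2$ is the probability that two independent networks satisfy their events and produce equal outputs. So the left side is a polynomial in queries with $d=0$, and Theorem 3 applies.

(ii) Conditional independence is equivalent to

$$\sum_{u,v,w}\big(p(u,v,w)\,p(w)-p(u,w)\,p(v,w)\big)^2=0.$$

Take four independent copies of the network, and let $\mathcal W$ be the event $W_1=W_2=W_3=W_4$. The sum equals

$$\Pr(\mathcal W,U_1=U_2,V_1=V_2)-2\Pr(\mathcal W,U_1=U_3,V_1=V_4)+\Pr(\mathcal W,U_1=U_2,V_3=V_4).$$

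Apply Theorem 3 again. $\square$

## 4 Limits of Exact Inference

Four examples show how far these results can be improved.

**Running time.** For $y\sim\mathrm{Poisson}(1)$, suppose $e^{-1}/y!=\sum_jq_j\kappa_j$ with fixed constants and rational $q_j$. Apply a $\mathbb Q$-linear functional that sends $e^{-1}$ to $1$. It follows that the product of the denominators of the $q_j$ is $\Omega(y!)$. Writing the coefficients in binary therefore takes $\Omega(Y\log Y)$ bits, so Theorem 2 is optimal up to logarithmic factors.

**Number of constants.** Let $x_i\sim\mathrm{Poisson}(2^i)$ for $i\le k$, and observe only which variables are zero. The span of the likelihoods contains $\exp(-\sum_{i\in T}2^i)$ for every subset $T$. These numbers are linearly independent over $\mathbb Q$ because $e$ is transcendental. So $2k$ nodes can require $2^k$ constants.

**Poisson offspring.** If $x\sim\mathrm{Poisson}(1)$ and $x'\sim\mathrm{Poisson}(x)$, then $\Pr(x=k,x'=0)=e^{-1-k}/k!$. These numbers span an infinite-dimensional space over $\mathbb Q$. Theorem 1 fails if such nodes are allowed.

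**Products of counts.** By Matiyasevich's theorem [18], there is an integer polynomial $Q$ for which $\{y:Q(y,z)=0\text{ for some }z\in\mathbb Z_{\ge0}^k\}$ is undecidable. Draw $y$ and the entries of $z$ as independent Poisson variables. With product nodes, a network can test whether $Q(y,z)=0$. Deciding whether a likelihood is zero then becomes impossible for one fixed network.

## 5 Conclusion

Recurrences represent latent count factors in a form that survives multiplication, marginalization and piecewise-linear interaction on any acyclic graph. For each fixed count network with rational parameters, they reduce all likelihoods to finitely many constants in time nearly linear in the counts. For Poisson networks, the arithmetic of those constants also makes exact comparison, equivalence and conditional independence decidable.

Two questions remain. The first is how to compile efficiently, since our construction uses exhaustive search and has not been implemented. The second is whether Theorems 3 and 4 extend to negative binomial nodes. Their geometric tails lack the factorial decay on which Proposition 4 depends.

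## A Proofs — Operations on Certified Factors

*Proof of Proposition 1.* Let $I,I'$ be the certified ideals. Every ideal constructed below can be enumerated from them.

For $f+f'$, use $I\cap I'$, whose quotient embeds in $\mathcal A/I\oplus\mathcal A/I'$. For $Pf$, use $\{Q:QP\in I\}$, whose quotient embeds in $\mathcal A/I$.

For a product in disjoint variables, use the ideal generated by $I$ and $I'$. Its quotient is the tensor product of the two quotients, so the growth exponents add. In particular we can add dummy variables, since the constant $1$ is annihilated by $S_i-1$ and $\partial_i$.

An invertible affine substitution of $\mathbb Z^d$ induces an automorphism of $\mathcal A$. This automorphism and its inverse change degrees by at most a constant factor, so they preserve holonomicity.

To restrict to $z=0$, where $z=y_d$ or $z=\theta_i-\theta_j$, use

$$\mathcal A'\cap(I+z\mathcal A).\tag{2}$$

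An element of (2) sends $f$ to $zQf$ for some $Q$, so it annihilates the restriction. The quotient of $\mathcal A'$ by (2) embeds in $M/zM$ with $M=\mathcal A/I$. It is holonomic by (F1).

For a general affine map $T$, regard $f(v)$ as a function of $(u,v)$, substitute $v\mapsto v+Tu$, and restrict to $v=0$. For $ff'$, form $f(y;\theta)f'(y';\theta')$ and restrict to $y=y'$ and $\theta=\theta'$. $\square$

*Proof of Proposition 2.* Use (2) with $z=S_d-1$. By rapid decay, operators in $\mathcal A'$ commute with the sum, and $\sum_{y_d}(S_d-1)Qf=0$ for every $Q$. So (2) annihilates the marginal, and it is holonomic by (F1). Rapid decay of the marginal follows from the triangle inequality. $\square$

*Proof of Proposition 3.* A function of one variable is certified by any nonzero annihilator $P$. Indeed, if $P\in F_k$, the quotient by $\mathcal AP$ has growth at most $\dim F_n-\dim F_{n-k}=O(n)$. This covers:

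- the indicators $\mathbb I\{t\ge0\}$ and $\mathbb I\{t\equiv0\bmod c\}$;
- the powers $c^t$ for rational $c>0$;
- the sequences $(a)_t^{\pm1}$, extended by zero to $t<0$;
- the functions $e^{-c\theta}$ and $(1-\theta)^a$.

For a sequence cut off at zero, multiply its usual recurrence by $t+1$.

The function $\theta^t$ is annihilated by $\theta-S$ and $\partial-tS^{-1}$. These relations eliminate $\theta$ and $\partial$, which leaves growth $O(n^2)$. The same holds for $(1-\theta)^t$.

Presburger quantifier elimination writes the indicator of a piecewise-linear node as a polynomial in indicators of linear inequalities and congruences. Also, $(a+v)_k=(a)_{v+k}/(a)_v$. So every conditional probability in Section 2 is a sum of products of the functions above, with their discrete arguments replaced by integer affine forms. Proposition 1 therefore certifies $g(x)p_\theta(x)$.

It remains to check rapid decay. For all small $t\ge0$, locally uniformly in $\theta$, each node satisfies

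$$\mathbb E[e^{tx_k}\mid x_1,\dots,x_{k-1}]\le C\exp\{Ct(x_1+\dots+x_{k-1})\}.$$

For Poisson and negative binomial nodes, this follows from their moment generating functions. Every other node is bounded by an affine function of its predecessors. Induction gives some $t>0$ and $C'$ with

$$\mathbb E\,e^{t(x_1+\dots+x_K)}\le C'.\tag{3}$$

These constants are computable when $m=0$.

Every $\theta$-derivative of $p_\theta(x)$ equals $p_\theta(x)$ times a polynomial in $x$ whose coefficients are continuous in $\theta$. So (3) implies rapid decay. Now sum out the unobserved variables with Proposition 2. $\square$

## B Implementation of REDUCE

*Proof of Theorem 2.* When $m=0$, $\Delta$ is a nonzero constant, and we may scale (1) to have integer coefficients. Each loop in REDUCE multiplies $O(Y)$ matrices of fixed size and $O(Y)$ denominators, all with $O(\log Y)$-bit entries.

Form these products along a balanced binary tree, as in [19]. Each of the $O(\log Y)$ levels holds $O(Y\log Y)$ bits, so fast integer multiplication takes $\tilde O(Y)$ time in total. The number of loops is bounded, which proves the first claim.

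For the second claim, it suffices to compute each fixed $\kappa_j$ to $\ell$ bits in time $\tilde O(\ell)$. We then use a working precision of $\ell+O(Y\log Y)$ bits. Write

$$\kappa_j=\sum_{n\ge0}t_n,\qquad t_n=\mathbb E\big[g(x)\,\mathbb I\{x_O=y^{(j)},\ x_1+\dots+x_K=n\}\big].$$

By Propositions 1 and 3, we can find a nonzero recurrence for $t_n$ with coefficients in $\mathbb Q[n]$. Each $t_n$ is a computable rational multiple of the constant $\gamma=\prod e^{-\lambda}\prod(1-\rho)^a$, where the products run over Poisson and negative binomial nodes respectively.

By (3), $O(\ell)$ terms give error at most $2^{-\ell}$. Past the last integer root of the leading coefficient, a fixed matrix of rational functions of $n$ updates a window of terms together with their running sum. A balanced product evaluates that sum in time $\tilde O(\ell)$. The constant $\gamma$ can be evaluated within the same bound by standard methods. $\square$

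## C Proof of Proposition 4 — Queries as Values of E-Functions

We may assume that $g$ has integer coefficients. By adding an unused node, we may also assume that there is at least one Poisson node. Let $N$ be the sum of the Poisson nodes and $\Lambda$ the sum of their rates. Set

$$c_n=\mathbb E\big[g(x)\,\mathbb I\{x_O=y\}\mid N=n\big],\qquad G(z)=e^{-\Lambda z}\sum_{n\ge0}c_n\frac{(\Lambda z)^n}{n!}.$$

Then $G(1)=L(y)$. E-functions are effectively closed under products and rational rescaling of $z$. So it suffices to treat $\sum_nc_nz^n/n!$.

**Size.** Given $N=n$, the Poisson nodes are multinomial with rational probabilities. There are no negative binomial nodes, so all variables are at most a computable integer bound $h=O(n+1)$, which we take to be increasing in $n$. Hence $c_n$ is a computable finite sum of rationals, and $|c_n|$ grows at most polynomially.

**Differential equation.** We have

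$$c_n=e^\Lambda\, n!\,\Lambda^{-n}\,\mathbb E\big[g(x)\,\mathbb I\{x_O=y,\ N=n\}\big].$$

A constant multiplier does not affect annihilators, so Propositions 1 and 3 certify $c_n$. Enumerating the certificate yields a nonzero recurrence. The usual conversion turns it into a nonzero linear differential equation for $\sum_nc_nz^n/n!$.

**Denominators.** The number of nodes is fixed. It therefore suffices to find, for each node, a common denominator of size $e^{O(h)}$ for all its conditional probabilities with arguments at most $h$.

For the multinomial and for thinning, a fixed integer raised to the power $h$ works. For hypergeometric nodes, use the facts that $\binom ji$ divides $\operatorname{lcm}(1,\dots,j)$ and that this least common multiple is $e^{O(j)}$.

For beta-binomial nodes, put $\psi_a(j)=(a)_j/j!$. The conditional probability equals

$$\binom uk\cdot\frac{\binom{v+w}{v}}{\binom{u+v+w}{v+k}}\cdot\frac{\psi_a(v+k)\,\psi_{a'}(w+u-k)\,\psi_{a+a'}(v+w)}{\psi_a(v)\,\psi_{a'}(w)\,\psi_{a+a'}(u+v+w)}.$$

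Siegel showed that for fixed positive rationals $a$ and $a''$, the quotients $(a)_j/(a'')_j$ with $j\le J$ have a common denominator of size $e^{O(J)}$ [20, Chapter II]. With $J=3h$, this handles every factor $\psi^{\pm1}$. The binomial coefficient in the denominator is handled as before.

So $c_0,\dots,c_n$ have a common denominator of size $e^{O(n+1)}$, and the series is an E-function. $\square$
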